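# Nonreversible Langevin Samplers with a Resampled Skew-Symmetric Matrix: Dimension-Free Acceleration for Non-Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding the drift $\beta J\nabla\log\pi$, with $J$ skew-symmetric, to overdamped Langevin dynamics never slows it down. The size of the gain has been understood mainly for Gaussian targets, with $J$ built from the covariance. We show that such knowledge is unnecessary if $J$ is a Gaussian random matrix that is redrawn from time to time. For smooth log-concave targets whose curvature is spread over many directions, the asymptotic variance of *every* observable decreases like $1/\beta$, until the relaxation rate reaches the average curvature. This is the optimal rate found by Lelièvre, Nier and Pavliotis for Gaussians. Our constants are universal, and the estimate extends to nonconvex potentials. We then construct an unbiased Lie–Trotter splitting scheme that keeps the gain. When the average and the largest curvature are comparable, it replaces the product $\kappa\sqrt d$ in the iteration complexity of MALA by the sum $\kappa+\sqrt d$. Gaussian examples show that the dependence on $\beta$ and the saturation rate are optimal, and that resampling is necessary.

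## 1 Introduction

Many problems in statistics require the average $\pi(f)$ of an observable $f$ under a density $\pi\propto e^{-U}$ on $\mathbb R^d$, with $d$ large. One can estimate it by a time average along the diffusion

$$dX_t=-(I+\beta J)\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad J=-J^\top,\tag{1.1}$$

which preserves $\pi$ for all $\beta$ and $J$. Compared with the reversible case $\beta=0$, neither the spectral gap nor the asymptotic variance can get worse [11, 16, 24]. The practical questions are how much is gained and how to choose $J$.

For a Gaussian target with precision matrix $S$, Lelièvre, Nier and Pavliotis [20] showed that the best $J$ raises the rate of convergence from the smallest eigenvalue of $S$ to the average eigenvalue $\operatorname{tr}S/d$. Their $J$ is computed from $S$, and they left nonlinear drifts for later work. Zhu, Marzouk, Spiliopoulos and Zhang [26] optimise $J$ for the Euler scheme, using the Fisher information matrix in place of $S$ for other targets. Beyond Gaussians there are descriptions of the limit $\beta\to\infty$ [11, 14, 24] and low-temperature asymptotics [18]. Related proposals include mixing flows [8], whose constants depend on the dimension in an unknown way, and Stratonovich noise along the level sets of $U$ [1, 21]. We know of no earlier dimension-free estimate of the gain at finite $\beta$, for general non-Gaussian targets and a matrix $J$ chosen without reference to the target.

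Duncan, Pavliotis and Zygalakis [12] discretised (1.1) by alternating the flow of $-J\nabla U$ with a Metropolis step. With a randomly drawn $J$ they observed large improvements over the Metropolis-adjusted Langevin algorithm (MALA) on badly scaled problems, without preconditioning. They also noticed that each fixed $J$ leaves some observables unimproved. They suggested resampling $J$ as a remedy, but did not pursue it.

We prove that resampling works. Suppose that $0\preceq\nabla^2U\preceq LI$ and $\Delta U\ge d\lambda\ge400L$. If $J$ is redrawn at a suitable rate $\nu$, then for every $f\in L^2(\pi)$ the asymptotic variance satisfies

$$\sigma^2_{\beta,\nu}(f)\le C\Big(\frac{\operatorname{Var}_\pi f}{\lambda}+\frac1\beta\sqrt{\frac L\lambda}\;\sigma_0^2(f)\Big).\tag{1.2}$$

Here $\sigma_0^2$ is the variance of the reversible sampler and $C$ is universal.

The reason is geometric. If $g$ solves the reversible Poisson equation for $f$, then $\nabla U\cdot\nabla g=f+\Delta g$. Bochner's formula bounds this quantity independently of the spectral gap. So the flux $\nabla g$ that relaxes a slow observable is almost tangent to the level sets of $U$, and the random flows can carry it.

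Our contributions are:

1. the estimate (1.2) and a corresponding spectral gap, under a weaker curvature condition and without convexity (Theorem 3.1);
2. the same gain for an unbiased splitting scheme (Theorem 4.2), including a warm-start bound for every smooth log-concave target (Theorem 4.3);
3. a bound on the total cost, with the numerical integration of the flow included (Corollary 4.4);
4. lower bounds, and a proof that a fixed random $J$ does not suffice (Propositions 5.1 and 5.2).

Several ingredients are borrowed. Duality combined with Bochner's formula is Hörmander's $L^2$ method, in the form used by Klartag [17]. Our test functions are modelled on those of hypocoercivity and of nonreversible lifts [5, 10, 13]. Poncet [23] Metropolised the flow step, and Ludkin and Sherlock [22] alternate moves along and across level sets.

Section 2 collects assumptions and known facts. Sections 3 and 4 state the results for the diffusion and the splitting scheme, and Section 5 treats Gaussian targets. The proofs are in Section 6 and the appendices. Section 7 discusses limitations.

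## 2 Properties of Overdamped Langevin Diffusions

Throughout, $U$ is smooth and $H=\nabla^2U$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $L^2_0$ for the functions of mean zero. The Euclidean and Hilbert–Schmidt norms are $|\cdot|$, and the operator norm is $|\cdot|_{\rm op}$. The letters $C,c$ denote positive universal constants. Set

$$\nabla^*Y=-\operatorname{div}Y+\nabla U\cdot Y,\qquad A=\nabla^*\nabla,\qquad B_J=(J\nabla U)\cdot\nabla .$$

The generator of (1.1) is $\mathcal L_J=-A-\beta B_J$.

**Assumptions 2.1.** There are constants $0\le K\le\lambda\le L$ such that:

1. $-KI\preceq H\preceq LI$, and $A$ has a spectral gap $m>0$;
2. $\|\nabla F\|^2+2\|F\nabla U\|^2\ge d\lambda\|F\|^2$ for all $F\in C_c^\infty$;
3. $d\lambda\ge400L$.

We put $\kappa=L/m$. The Cramér–Rao inequality gives $\kappa\ge1$.

**Remark 2.2.** The number $\lambda$ is an average curvature. Integration by parts gives

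$$\|\nabla F\|^2+2\|F\nabla U\|^2=\|\nabla F+F\nabla U\|^2+\pi(F^2\Delta U).$$

Hence item 2 holds with $d\lambda=\inf\Delta U$, and also with $d\lambda=\frac23\inf(\Delta U+|\nabla U|^2)$. For a Gaussian with precision $S$ the best value is $\operatorname{tr}S/d$. This value remains admissible after multiplication by a log-concave likelihood.

Item 3 says that the curvature is not carried by a few directions. It can always be arranged by sampling several independent copies of $\pi$ with one large matrix $J$, since this leaves $K,\lambda,L,m$ unchanged. We have not optimised the constant $400$.

We use the following standard facts. The space $C_c^\infty$ is a core for $\mathcal L_J$ in $L^2(\pi)$ [12, Prop. 2.2]. Consequently $\mathcal L_J^*=\mathcal L_{-J}$, and $\langle\varphi,-\mathcal L_J\varphi\rangle=\|\nabla\varphi\|^2$ on the domain. Also $AC_c^\infty$ is dense in $L_0^2$. For $f\in L^2_0$, the asymptotic variance of the reversible sampler, normalised as in [12], is

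$$\sigma_0^2(f)=\|f\|_{-1}^2:=\langle f,A^{-1}f\rangle .$$

For smooth, compactly supported vector fields, two integrations by parts give

$$\|\nabla^*Y\|^2=\pi\big(\operatorname{tr}[(\nabla Y)^2]+Y\cdot HY\big)\le\|\nabla Y\|^2+L\|Y\|^2.\tag{2.1}$$

The inequality extends to $Y\in H^1(\pi)$. The case $Y=\nabla g$ of the identity is Bochner's formula [3].

Finally, $J$ denotes a random skew-symmetric matrix with independent $\mathcal N(0,1/d)$ entries above the diagonal, and $\mathbb E_J$ is the expectation over $J$. Then

$$\mathbb E_J[(Jx)(Jx)^\top]=\frac{|x|^2I-xx^\top}{d},\qquad \mathbb P(|J|_{\rm op}>4)\le e^{-d/4}.\tag{2.2}$$

The second bound follows from the usual estimate for the norm of a Gaussian matrix [9].

## 3 Asymptotic Variance Estimates for the Resampled Diffusion

Run (1.1), and replace $J$ by an independent copy at the jump times of a Poisson process of rate $\nu$. The position at successive jump times is a Markov chain with transition operator

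$$Q=\mathbb E_J\,\nu(\nu-\mathcal L_J)^{-1}.$$

The pair $(X_t,J_t)$ has generator $\mathcal LF=\mathcal L_JF+\nu(\mathbb E_JF-F)$. For $f\in L_0^2$, its asymptotic variance is $\sigma^2_{\beta,\nu}(f)=\mathbb E_J\langle f,F\rangle$, where $-\mathcal LF=f$.

**Theorem 3.1.** *Let Assumptions 2.1 hold, let $\beta,\nu>0$, and put*

$$b=\frac1\nu+\frac{1+\nu/L}{\beta^2\lambda},\qquad T=\frac{1+K/m}{\lambda}+\kappa b .$$

*Then $\|Q\|_{L^2_0\to L^2_0}\le1-1/(C\nu T)$. For every $f\in L^2_0$ we have $\sigma^2_{\beta,\nu}(f)\le\sigma_0^2(f)$ and*

$$\sigma^2_{\beta,\nu}(f)\le C\Big[\frac{\|f\|^2+K\sigma_0^2(f)}{\lambda}+b\big(\|f\|^2+L\sigma_0^2(f)\big)\Big].$$

*In particular, if $\beta\ge\sqrt{L/\lambda}$ and $\nu=\beta\sqrt{L\lambda}$, then*

$$\sigma^2_{\beta,\nu}(f)\le C\Big[\frac{\|f\|^2}{\lambda}+\Big(\frac K\lambda+\frac1\beta\sqrt{\frac L\lambda}\Big)\sigma_0^2(f)\Big],\qquad T\le\frac{1+K/m}\lambda+\frac3{\beta m}\sqrt{\frac L\lambda}.$$

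One step of $Q$ takes mean time $1/\nu$, so $CT$ bounds the relaxation time. For convex $U$ this is $O(1/\lambda)$ once $\beta$ also exceeds $\sqrt{L\lambda}/m$. Thus the Gaussian optimum of [20] holds for non-Gaussian targets up to a universal factor, and only the two scalars $\beta$ and $\nu$ need tuning. For multimodal targets, where $m$ may be exponentially small, the theorem gives a speed-up of order $\min(\lambda/K,\ \beta\sqrt{\lambda/L})$.

## 4 Convergence and Variance Estimates for the Splitting Scheme

### 4.1 The scheme

Let $\Phi^J_t$ be the flow of $\dot x=-J\nabla U(x)$. Let $\Psi^J_t$ be a volume-preserving approximation of it with inverse $\Psi^{-J}_t$. Let $\Theta$ be a $\pi$-reversible kernel with step size $\Delta t$, and fix $h>0$, which plays the role of $\beta\Delta t$. One iteration has two substeps:

1. Draw $J$, replacing it by $0$ if $|J|_{\rm op}>4$, and draw $t$ uniformly from $[0,h]$. Move from $x$ to $\Psi^J_tx$ with probability $\alpha=\min(1,e^{U(x)-U(\Psi^J_tx)})$.
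2. Take one step of $\Theta$.

Each substep is skipped independently with probability $1/2$. The two substeps then define self-adjoint operators $0\preceq P_1,P_2\preceq I$ on $L^2(\pi)$. The chain $P=P_1P_2$ preserves $\pi$ exactly.

**Assumptions 4.1.** Let $\rho=\sqrt{\Delta t}/20$. There is $\delta\ge0$ such that:

1. there is a set $\Omega$ with $\pi(\Omega)\ge1-\delta$ such that $\Theta(x,\cdot)\wedge\Theta(y,\cdot)$ has mass at least $1/10$ whenever $x,y\in\Omega$ and $|x-y|\le\rho$;
2. for $x\sim\pi$ and $(J,t)$ as above, with probability at least $1-\delta$ we have $|\Psi^J_tx-\Phi^J_tx|\le\rho$ and $U(\Psi^J_tx)\le U(x)+1$.

Item 1 is the usual close-coupling condition [2]. Appendix A verifies it for two kernels with proposal covariance $2\Delta t\,I$:

- random walk Metropolis, with $\Delta t\le1/(Ld)$ and $\delta=0$;
- MALA, with $\Delta t\le c/(L\sqrt d\log(2/\delta))$ and $\delta\in(0,1)$.

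Item 2 holds with $\delta=0$ for the exact flow.

### 4.2 Convergence and asymptotic variance

Let $\mu_n$ be the law after $n$ iterations, and suppose that $\mu_0\le W\pi$.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, and put*

$$n_*=\frac{1+K/m}{\lambda\Delta t}+\kappa\Big(1+\frac1{L\lambda h^2}\Big).$$

*Then*

$$\chi^2(\mu_n|\pi)\le We^{-n/(Cn_*)}+CW^2n_*\delta.\tag{4.1}$$

*If $\delta=0$, then $\|P\|_{L^2_0\to L^2_0}\le1-1/(Cn_*)$, and for every $f\in L_0^2$ the stationary chain satisfies*

$$\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k=1}^nf(X_k)\le C\Big[\frac{\|f\|^2+K\sigma_0^2(f)}{\lambda\Delta t}+\Big(1+\frac1{L\lambda h^2}\Big)\big(\|f\|^2+L\sigma_0^2(f)\big)\Big].$$

For log-concave targets the curvature assumptions can be dropped, at the price of a small additive error.

**Theorem 4.3.** *Suppose only that $0\preceq H\preceq LI$ and that Assumptions 4.1 hold. Let $\bar\lambda=\pi(\Delta U)/d$, and define $n_*$ with $K=0$ and with $\bar\lambda$ in place of $\lambda$. Then*

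$$\chi^2(\mu_n|\pi)\le We^{-n/(Cn_*)}+CW^2\Big(n_*\delta+e^{-c\sqrt{d\bar\lambda/L}}\Big).$$

Take $K=0$ and $h=(L\lambda)^{-1/2}$. The small step $\Delta t$ is then paired with the average curvature and no longer with $m$. Up to logarithms, the iteration counts are:

| Reversible kernel | Alone | In the splitting scheme |
|---|---|---|
| Random walk Metropolis | $\kappa d$ | $\kappa+(L/\lambda)\,d$ |
| MALA | $\kappa\sqrt d$ | $\kappa+(L/\lambda)\sqrt d$ |

The middle column is sharp for strongly log-concave targets [2, 25].

### 4.3 Computational cost

We now account for the numerical integration of the flow.

**Corollary 4.4.** *Let $0\preceq H\preceq LI$ and $q\in\mathbb N$. Suppose that for all unit vectors $e$,*

$$|\nabla^i(e\cdot\nabla U)|\le\Lambda L^{(i+1)/2},\qquad 2\le i\le2q.\tag{4.2}$$

*Let $\Theta$ be MALA, let $h=1/L$, and let $\Psi^J_t$ consist of $k$ equal steps of the $q$-stage Gauss–Legendre method. Put $n_0=(L/\bar\lambda)(\kappa+\sqrt d)$. For every $\theta\in(0,1)$ one can choose $\Delta t$, $k$ and $n$ so that*

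$$\chi^2(\mu_n|\pi)\le\theta+CW^2e^{-c\sqrt{d\bar\lambda/L}},$$

*using in total at most*

$$C_{q,\Lambda}\;n_0\,(d\,n_0W/\theta)^{5/q}$$

*MALA and Gauss–Legendre steps. Under Assumptions 2.1, the same holds with $\lambda$ in place of $\bar\lambda$ and without the exponential term.*

We treat the implicit stage equations as solved exactly. Their fixed-point iteration contracts by a factor $1/2$, so the number of gradient evaluations per step is logarithmic in the working precision.

Condition (4.2) holds for logistic regression with a Gaussian prior. If the prior precision is $S$ and the covariates are $a_j$, take $L=|S|_{\rm op}+|\sum_ja_ja_j^\top|_{\rm op}$. The $i$-th Hadamard power of the Gram matrix $(a_j\cdot a_l)$ has norm at most $L^i$, so $\Lambda$ depends only on $q$.

For such targets with $\bar\lambda\asymp L$, and for fixed $W$ and $\theta$, the cost is $(\kappa+\sqrt d)^{1+o(1)}$. By comparison, MALA requires $\Delta t\approx d^{-1/3}/L$ even on Gaussians [7], which leads to about $\kappa d^{1/3}$ steps.

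## 5 Gaussian Target Distributions

Let $\pi=\mathcal N(0,S^{-1})$ and $\lambda=\operatorname{tr}S/d$. The proofs for this section are in Appendix B.

**Proposition 5.1.** *For all $\beta,\nu>0$ and every linear $f$,*

$$\sigma^2_{\beta,\nu}\big(U-\pi(U)\big)\ge\frac{\operatorname{Var}_\pi U}{2\lambda},\qquad \sigma^2_{\beta,\nu}(f)\ge\frac{\sigma_0^2(f)}{1+\beta+\beta^2/d}.$$

So for $1\le\beta\le d$ both terms of (1.2) are needed on every Gaussian target, whatever the resampling rate. Only the factor $\sqrt{L/\lambda}$ may be improvable. In the same range of $\beta$, relaxing the slowest coordinate takes total flow time of order at least $1/m$. The random perturbation separates the condition number from the dimension, but does not remove it.

**Proposition 5.2.** *Let $S$ have $d/4$ eigenvalues equal to $L$ and $3d/4$ equal to $m\le L$. Draw $J$ once and keep it fixed. With probability at least $1-2e^{-cd}$, there is a nonzero quadratic $f\in L_0^2$ whose asymptotic variance under (1.1) is at least*

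$$c\|f\|^2/m\ \ge\ c\,\sigma_0^2(f)\qquad\text{for every }\beta .$$

For the same target with $d\ge1600$, resampling gives the bound $C(1/L+1/(\beta m))\|f\|^2$ for all $f$.

## 6 Proofs of the Main Results

For $f\in L^2_0$ define

$$M(f)^2=\|f\|^2+2K\|f\|_{-1}^2,\qquad N(f)^2=\|f\|^2+2L\|f\|_{-1}^2 .$$

Both norms are equivalent to $\|\cdot\|$, and $M\le N$. Put

$$\varepsilon=\tfrac1{20},\qquad a^2=\varepsilon d\lambda,\qquad s=|\nabla U|,\qquad \psi=\frac1{\max(a^2,s^2)} .$$

Then $L\le\varepsilon a^2$, $\psi\le a^{-2}$ and $\psi s^2\le1$. Almost everywhere, $\nabla\psi=-2\psi^2\mathbf 1_{s>a}H\nabla U$.

### 6.1 Weighted inequalities

Since $(LI-H)(H+KI)\succeq0$, we have

$$H^2\preceq(L-K)H+LKI\preceq L(H+2KI).\tag{6.1}$$

**Lemma 6.1.** *For $F\in H^1(\pi)$ let $\mathcal E(F)=3\|F\|^2+2a^{-2}\|\nabla F\|^2$. Then*

$$d\lambda\,\pi(\psi F^2)\le\mathcal E(F),\qquad \pi(\psi|H|^2F^2)\le2L\,\mathcal E(F).$$

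*If $K=0$, the second inequality does not use item 2 of Assumptions 2.1.*

*Proof.* By density we may take $F\in C_c^\infty$. We have $|\nabla\sqrt\psi|^2\le\psi^3L^2s^2\le\varepsilon^2$. Item 2, applied to the compactly supported Lipschitz function $\sqrt\psi F$, gives

$$d\lambda\,\pi(\psi F^2)\le2a^{-2}\|\nabla F\|^2+(2\varepsilon^2+2)\|F\|^2\le\mathcal E(F).$$

Next, integration by parts gives

$$\pi(\psi F^2\Delta U)=\pi\big(\psi s^2F^2-F^2\nabla\psi\cdot\nabla U-2\psi F\,\nabla F\cdot\nabla U\big)\le(2+2\varepsilon)\|F\|^2+a^{-2}\|\nabla F\|^2\le\mathcal E(F).$$

The trace of (6.1) gives $|H|^2\le(L-K)\Delta U+dLK$. Combine the two displays and use $K\le\lambda$. ∎

**Lemma 6.2.** *Let $g\in C_c^\infty$, $f=Ag$ and $\Gamma=|\nabla^2g|^2+\psi|H|^2|\nabla g|^2$. Then, with $M=M(f)$ and $N=N(f)$,*

$$\|\nabla^2g\|\le M,\qquad\|H\nabla g\|\le\sqrt L\,M,\qquad\|\nabla U\cdot\nabla g\|\le2\sqrt d\,M,\qquad\pi(\Gamma)\le5N^2 .$$

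*Proof.* Since $\|\nabla g\|=\|f\|_{-1}$, Bochner's formula reads

$$\|\nabla^2g\|^2+\pi\big(\nabla g\cdot(H+2KI)\nabla g\big)=M^2 .$$

Together with (6.1), this proves the first two bounds. The third follows from $\nabla U\cdot\nabla g=f+\Delta g$ and $|\Delta g|\le\sqrt d\,|\nabla^2g|$. Applying Lemma 6.1 to each $\partial_ig$ gives $\pi(\Gamma)\le M^2+6L\|\nabla g\|^2+4\varepsilon M^2\le5N^2$. ∎

### 6.2 Decomposition of an observable

The next proposition splits $f$ into a part carried by the random flows, a part that diffusion removes quickly, and a smaller remainder.

**Proposition 6.3.** *Every $f\in AC_c^\infty$ can be written as*

$$f=-\mathbb E_J[B_Ju_J]+w+r,$$

*where $w,r\in L^2_0$, each $u_J$ is Lipschitz with compact support, and $u_J=0$ if $|J|_{\rm op}>4$. Moreover,*

$$\mathbb E_J\big[L\lambda\|u_J\|^2+\lambda\|\nabla u_J\|^2+\|B_Ju_J\|^2\big]\le CN(f)^2,\tag{6.2}$$

$$\lambda\|w\|_{-1}^2\le CM(f)^2,\qquad\|w\|\le CN(f),\tag{6.3}$$

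$$M(r)^2\le\tfrac9{10}M(f)^2,\qquad N(r)^2\le\tfrac9{10}N(f)^2.\tag{6.4}$$

*Proof.* Let $f=Ag$ and $\zeta=1-\psi s^2=(1-s^2/a^2)_+$. Write $\nabla g=V+R+Z$, where

$$R=\psi(\nabla U\cdot\nabla g)\nabla U,\qquad Z=\zeta\nabla g,\qquad V=\psi s^2\nabla g-R .$$

Each $Y\in\{V,R,Z\}$ has the form $E(\nabla U)\nabla g$ for a matrix-valued function $E$. In operator norm, $E$ is bounded by $1$ and has local Lipschitz constant at most $C/\max(a,|p|)$ at the point $p$. Hence $|Y|\le|\nabla g|$ and $|\nabla Y|^2\le C\Gamma$. By (2.1) and Lemma 6.2,

$$\|\nabla^*Y\|\le CN.\tag{6.5}$$

*The tangential part.* Let $v=J\nabla U$ and $\tilde u_J=d\,\psi\,v\cdot\nabla g$. By (2.2), $\mathbb E_J[\tilde u_Jv]=V$. Since $\nabla^*v=0$, it follows that

$$\mathbb E_J[B_J\tilde u_J]=-\nabla^*V.$$

Also $\mathbb E_J\tilde u_J^2\le d\psi|\nabla g|^2\le20|\nabla g|^2/\lambda$. Next,

$$\nabla\tilde u_J=d\big[\psi\,\nabla^2g\,v-\psi HJ\nabla g+(v\cdot\nabla g)\nabla\psi\big],\qquad|\nabla\psi|\le2\psi^{3/2}|H| .$$

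So (2.2) gives $\mathbb E_J|\nabla\tilde u_J|^2\le15\,d\psi\,\Gamma\le C\Gamma/\lambda$.

For a fixed matrix $E$ and vectors $x,y$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}_J(Jx\cdot EJy)\le\frac4d\,\mathbb E_J\big(|EJy|^2|x|^2+|E^\top Jx|^2|y|^2\big)\le\frac8{d^2}|E|^2|x|^2|y|^2 .$$

The function $B_J\tilde u_J=v\cdot\nabla\tilde u_J$ is $d$ times a sum of three such terms. Each has $x=\nabla U$, and the pairs $(E,y)$ are

$$(\psi\nabla^2g,\ \nabla U),\qquad(-\psi H,\ \nabla g),\qquad(\nabla\psi\,\nabla g^\top,\ \nabla U).$$

In each case $|E|^2|x|^2|y|^2\le4\Gamma$. Therefore $\mathbb E_J(B_J\tilde u_J)^2\le(\nabla^*V)^2+C\Gamma$. By (6.5) and Lemma 6.2, $\tilde u_J$ satisfies (6.2).

The event $\{|J|_{\rm op}\le4\}$ is invariant under orthogonal conjugation. Inserting its indicator in the expectation in (2.2) therefore multiplies the result by a scalar $c_d$. Cauchy–Schwarz gives $c_d\ge1-\sqrt3e^{-d/8}\ge1/2$, since $d\ge400$. Put $u_J=c_d^{-1}\mathbf 1_{|J|_{\rm op}\le4}\,\tilde u_J$. Then (6.2) holds and $\mathbb E_J[B_Ju_J]=-\nabla^*V$.

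*The normal part.* By Lemma 6.2,

$$\|\nabla^*R\|_{-1}^2\le\|R\|^2\le a^{-2}\|\nabla U\cdot\nabla g\|^2\le80M^2/\lambda.\tag{6.6}$$

*The region of small gradient.* Let $z=\nabla^*Z=\zeta f-\nabla\zeta\cdot\nabla g$. We have

$$\|\nabla\zeta\cdot\nabla g\|\le\frac2a\|H\nabla g\|\le2\sqrt\varepsilon\,M,\qquad\text{so}\qquad\|z\|\le2M .$$

Define $G=(I+A/L)^{-1}$, $r=Gz$ and $w=\nabla^*R+z-r$. The spectral theorem gives $\|z-r\|\le\|z\|$ and $\|z-r\|^2_{-1}\le\|z\|^2/L$. With (6.5), (6.6) and $\lambda\le L$, this proves (6.3).

Since $\zeta^2\le a^2\psi$, Lemma 6.1 gives $\|\zeta F\|^2\le\varepsilon\mathcal E(F)$. For $F=G\varphi$ this yields

$$\|\zeta G\varphi\|^2\le3\varepsilon\big(\|F\|^2+\|\nabla F\|^2/L\big)\le3\varepsilon\|\varphi\|^2 .$$

By duality $\|G(\zeta f)\|\le\sqrt{3\varepsilon}\,\|f\|$. Hence $\|r\|^2\le(\sqrt3+2)^2\varepsilon M^2\le14\varepsilon M^2$. Taking $F=\partial_ig$ instead, we obtain

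$$\|r\|_{-1}^2\le\|Z\|^2\le\varepsilon\big(3\|f\|_{-1}^2+2a^{-2}M^2\big).$$

So both inequalities in (6.4) hold with the factor $17\varepsilon+4\varepsilon^2<9/10$. ∎

**Lemma 6.4.** *Let $\mathcal N^2=c_1M^2+c_2N^2$ with $c_1,c_2>0$, and let $\varphi\in L_0^2$. Suppose that $|\langle f-r,\varphi\rangle|\le\eta\,\mathcal N(f)$ for all $f\in AC_c^\infty$, with $r$ as above. Then $|\langle f,\varphi\rangle|\le20\eta\,\mathcal N(f)$ for all $f\in L^2_0$.*

*Proof.* The number $\eta_*=\sup_f|\langle f,\varphi\rangle|/\mathcal N(f)$ is finite. By density the supremum may be taken over $AC_c^\infty$. Then (6.4) gives $\eta_*\le\eta+\sqrt{9/10}\,\eta_*$. ∎

### 6.3 The resampled diffusion

*Proof of Theorem 3.1.* For $\varphi\in L^2_0$ put $\varphi_J=\nu(\nu-\mathcal L_J)^{-1}\varphi$, so that $-\mathcal L_J\varphi_J=\nu(\varphi-\varphi_J)$. The operator $Q$ is self-adjoint, because $J$ and $-J$ have the same law. It is positive, because $\langle\varphi,\varphi_J\rangle=\|\varphi_J\|^2+\|\nabla\varphi_J\|^2/\nu$. Its Dirichlet form is

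$$D(\varphi):=\langle\varphi,(I-Q)\varphi\rangle=\mathbb E_J\big[\|\varphi-\varphi_J\|^2+\|\nabla\varphi_J\|^2/\nu\big].$$

Splitting $\varphi=(\varphi-\varphi_J)+\varphi_J$ shows that every $w\in L_0^2$ satisfies

$$\langle w,\varphi\rangle^2\le\big(\|w\|^2+\nu\|w\|_{-1}^2\big)D(\varphi).\tag{6.7}$$

Testing the equation for $\varphi_J$ against $u_J$ gives

$$\langle B_Ju_J,\varphi\rangle=\Big\langle B_Ju_J-\frac\nu\beta u_J,\ \varphi-\varphi_J\Big\rangle+\frac1\beta\langle\nabla u_J,\nabla\varphi_J\rangle .$$

By Cauchy–Schwarz and (6.2),

$$\big(\mathbb E_J\langle B_Ju_J,\varphi\rangle\big)^2\le CN^2\Big(1+\frac{\nu^2}{\beta^2L\lambda}+\frac\nu{\beta^2\lambda}\Big)D(\varphi)=C\nu bN^2D(\varphi).$$

Combining this with (6.3), (6.7) and Lemma 6.4, we get for all $f,\varphi\in L^2_0$

$$\langle f,\varphi\rangle^2\le C\nu\big(M(f)^2/\lambda+bN(f)^2\big)D(\varphi).\tag{6.8}$$

The choice $f=\varphi$ gives $\|\varphi\|^2\le C\nu TD(\varphi)$, which is the bound on $Q$.

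Now take $\varphi=(I-Q)^{-1}f$. Then $F(\cdot,J)=\varphi_J/\nu$ solves $-\mathcal LF=f$. Hence $\nu\sigma^2_{\beta,\nu}(f)=\langle f,\varphi\rangle-\|f\|^2$, while $D(\varphi)=\langle f,\varphi\rangle$. The two variance bounds follow from (6.7) with $w=f$ and from (6.8). Finally, the stated choice of $\beta$ and $\nu$ gives $b\le3/(\beta\sqrt{L\lambda})\le3/L$. ∎

### 6.4 The splitting scheme

Let $\varphi\in L^2_0$ be a bounded Borel function. Put $D_i(\varphi)=\langle\varphi,(I-P_i)\varphi\rangle$, and in this subsection let

$$D=D_1+D_2,\qquad D_\delta(\varphi)=D(\varphi)+\delta\operatorname{osc}(\varphi)^2 .$$

Define $\omega\ge0$ by

$$\omega(x)^2=10\int(\varphi(x)-\varphi(y))^2\,\Theta(x,dy)+\operatorname{osc}(\varphi)^2\,\mathbf 1_{\Omega^c}(x).$$

Then $\|\omega\|^2\le40D_\delta(\varphi)$. The triangle inequality in $L^2(\Theta(x,\cdot)\wedge\Theta(y,\cdot))$ shows that

$$|\varphi(x)-\varphi(y)|\le\omega(x)+\omega(y)\qquad\text{whenever }|x-y|\le\rho.\tag{6.9}$$

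The next lemma uses an infimum over paths, a device from the theory of upper gradients [6].

**Lemma 6.5.** *There is $F\in H^1(\pi)$ with $\|\varphi-F\|^2+\Delta t\,\|\nabla F\|^2\le CD_\delta(\varphi)$.*

*Proof.* Let

$$F(x)=\inf\Big\{\varphi(y)+\omega(y)+\frac4\rho\int_\gamma\omega\Big\},$$

where the infimum runs over all $y$ and all polygonal paths $\gamma$ from $y$ to $x$. The constant path gives $F\le\varphi+\omega$.

Cut any such path into pieces of length $\rho/2$, with a shorter piece left over. In each full piece choose a point where $\omega$ is at most its average over that piece. Consecutive points, including $y$ and $x$, are at distance at most $\rho$. Summing (6.9) along them gives

$$\varphi(x)-\varphi(y)\le\omega(x)+\omega(y)+\frac4\rho\int_\gamma\omega .$$

Thus $F\ge\varphi-\omega$.

Appending a segment to the path shows that $|F(x)-F(x')|\le\frac4\rho\int_{[x,x']}\omega$. Since $\omega$ is bounded, $F$ is Lipschitz. Lebesgue differentiation along a countable dense set of directions gives $|\nabla F|\le4\omega/\rho$ almost everywhere. ∎

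*Proof of Theorem 4.2.* By Lemma 6.5, every $w\in L_0^2$ satisfies

$$\langle w,\varphi\rangle^2\le C\big(\|w\|^2+\|w\|_{-1}^2/\Delta t\big)D_\delta(\varphi).\tag{6.10}$$

Put $e_J=h^{-1}\int_0^h\|\varphi\circ\Phi^J_t-\varphi\|^2dt$. On the event in item 2 of Assumptions 4.1 we have $\alpha\ge1/e$. There (6.9) gives

$$(\varphi(\Phi x)-\varphi(x))^2\le C\alpha\big[(\varphi(\Psi x)-\varphi(x))^2+\omega(\Psi x)^2\big]+C\omega(\Phi x)^2 .$$

Both terms involving $\omega$ have expectation at most $C\|\omega\|^2$. Indeed, $\Phi$ preserves $\pi$, $\Psi$ preserves volume, and $\alpha\,\pi(x)\le\pi(\Psi x)$. Therefore

$$\mathbb E_J\big[\mathbf 1_{|J|_{\rm op}\le4}\,e_J\big]\le CD_\delta(\varphi).$$

Since $\frac d{dt}\langle u_J,\varphi\circ\Phi^J_t\rangle=\langle B_Ju_J,\varphi\circ\Phi^J_t\rangle$, we have

$$\langle B_Ju_J,\varphi\rangle=\frac1h\langle u_J,\varphi\circ\Phi^J_h-\varphi\rangle-\frac1h\int_0^h\langle B_Ju_J,\varphi\circ\Phi^J_t-\varphi\rangle\,dt .$$

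Writing $h=t+(h-t)$ and averaging over $t$ gives $\|\varphi\circ\Phi_h^J-\varphi\|^2\le4e_J$. So (6.2) yields

$$\big(\mathbb E_J\langle B_Ju_J,\varphi\rangle\big)^2\le CN^2\Big(1+\frac1{L\lambda h^2}\Big)D_\delta(\varphi).\tag{6.11}$$

From (6.3), (6.10), (6.11) and Lemma 6.4 we conclude that for all $f\in L^2_0$,

$$\langle f,\varphi\rangle^2\le C\Big[\frac{M(f)^2}{\lambda\Delta t}+\Big(1+\frac1{L\lambda h^2}\Big)N(f)^2\Big]D_\delta(\varphi).\tag{6.12}$$

In particular $\|\varphi\|^2\le Cn_*D_\delta(\varphi)$.

Let $\{i,j\}=\{1,2\}$. Since $0\preceq P_i,P_j\preceq I$,

$$\|\varphi\|^2-\|P_iP_j\varphi\|^2\ge D_j(\varphi)+D_i(P_j\varphi),\qquad D_i(\varphi)\le2D_i(P_j\varphi)+2D_j(\varphi).$$

Hence $D(\varphi)\le3(\|\varphi\|^2-\|P_iP_j\varphi\|^2)$, and so

$$\|P_iP_j\varphi\|^2\le\Big(1-\frac1{Cn_*}\Big)\|\varphi\|^2+\delta\operatorname{osc}(\varphi)^2.\tag{6.13}$$

The functions $d\mu_n/d\pi-1$ evolve by $P_2P_1$ and have oscillation at most $W$. Iterating (6.13) proves (4.1).

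If $\delta=0$, then (6.12) and (6.13) extend to all $\varphi\in L^2_0$ by continuity. This gives the bound on $P$. For $\varphi=(I-P)^{-1}f$, the limiting variance equals $2\langle f,\varphi\rangle-\|f\|^2$. Moreover

$$\langle f,\varphi\rangle=\|\varphi\|^2-\langle P_1\varphi,P_2\varphi\rangle\ge\tfrac12D(\varphi).$$

Inserting this in (6.12) completes the proof. ∎

*Proof of Theorem 4.3.* Log-concave measures have $m>0$ [3]. If $d\bar\lambda<400L$, the claim follows from $\chi^2(\mu_n|\pi)\le W$. Otherwise take $K=0$ and $a^2=\varepsilon d\bar\lambda$ in the proof of Proposition 6.3, and write

$$f=-\mathbb E_J[B_Ju_J]+\nabla^*R+z .$$

The bounds (6.2), (6.5), (6.6) and $\|z\|\le2\|f\|$ did not use item 2 of Assumptions 2.1. The function $z$ vanishes outside $\{s\le a\}$. So (6.10), (6.11) and the density of $AC_c^\infty$ give

$$\|\varphi\|^2\le Cn_*D_\delta(\varphi)+C\,\pi(s\le a)\operatorname{osc}(\varphi)^2 .$$

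For a smooth Lipschitz function $\xi$ on $\mathbb R^d$, Lemma 6.2 gives

$$\langle\xi(\nabla U),Ag\rangle=\langle(\nabla\xi)(\nabla U),H\nabla g\rangle\le\sqrt L\,\|(\nabla\xi)(\nabla U)\|\,\|Ag\| .$$

Thus the law of $\nabla U$ satisfies a Poincaré inequality with constant $L$. This implies $\operatorname{Var}_\pi s\le L$ and $\pi(|s-\pi(s)|\ge t)\le Ce^{-ct/\sqrt L}$ [3, §4.4]. Since $\pi(s^2)=d\bar\lambda$, we obtain $\pi(s\le a)\le Ce^{-c\sqrt{d\bar\lambda/L}}$. We conclude as in (6.13). ∎

### 6.5 Computational cost

*Proof of Corollary 4.4.* Rescale so that $L=1$. In this proof constants may depend on $q$ and $\Lambda$.

For $k\ge C$, the stage equations define a contraction with factor $1/2$. Gauss–Legendre methods are symmetric and symplectic [15], and they leave the coordinates in $\ker J$ unchanged. Hence $\Psi^J_t$ preserves volume and has inverse $\Psi_t^{-J}$.

Let $x(\cdot)$ be the exact solution and $\tau=t/k\le1/k$. The method has stage order $q$. So on each step, $x(\cdot)$ satisfies the Runge–Kutta equations up to a defect of at most $C\tau^q\int|x^{(q+1)}|$, the integral being over that step. The vector field is $4$-Lipschitz, and the discrete Gronwall lemma gives

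$$|\Psi^J_tx-\Phi^J_tx|\le Ck^{-q}\int_0^1|x^{(q+1)}(t')|\,dt'.\tag{6.14}$$

A similar use of collocation appears in [19].

To bound the derivative, let $\|F\|_{(j)}=\sum_{i\le j}\|\nabla^iF\|$. By the Leibniz rule, $\nabla^j\nabla^*Y$ equals $\nabla^*\nabla^jY$ plus terms of the form

$$\sum_l\nabla^i\partial_lU\otimes\nabla^{j-i}Y_l,\qquad1\le i\le j .$$

By (4.2) and $|H|_{\rm op}\le1$, each such term has norm at most $C|\nabla^{j-i}Y|$. With (2.1) this gives $\|\nabla^*Y\|_{(j)}\le C\|Y\|_{(j+1)}$ for $j\le2q$.

Now $B_JF=-\nabla^*(J\nabla F)$, so $\|B_JF\|_{(j)}\le C\|\nabla F\|_{(j+1)}$. Starting from a coordinate function $x_i$ and iterating, we get $\|B_J^{q+1}x_i\|\le C$. The flow preserves $\pi$, so for $x\sim\pi$ the error in (6.14) has second moment at most $Ck^{-2q}d$.

The flow also preserves $U$, and $\pi(|\nabla U|^2)\le d$. Hence $\mathbb E|U(\Psi x)-U(x)|\le Ck^{-q}d$. By Markov's inequality, item 2 of Assumptions 4.1 holds as soon as

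$$k^q\ge C\big(d+\sqrt{d/\Delta t}\big)/\delta .$$

Choose $\delta=c(\theta/(n_0W^2))^2$, the largest $\Delta t$ allowed for MALA, and the smallest such $k$. Then $n_*\le Cn_0\log(2/\delta)$. By Theorem 4.3, or Theorem 4.2 for the last claim, $n=\lceil Cn_*\log(2W/\theta)\rceil$ iterations suffice. The total number of steps, $n(k+1)$, satisfies the stated bound. ∎

## 7 Discussion

Resampling $J$ has the effect hoped for in [12]: it improves every slow observable and needs no estimate of the covariance. The deterministic steps transport mass along the level sets. The small Metropolis steps only have to change the energy, and this happens at a rate set by the average curvature. After averaging over $J$ the flow step is reversible, so Metropolising it removes the bias without losing the gain.

The results have limits. The dependence on $\kappa$ remains linear, whereas samplers with momentum can achieve $\sqrt\kappa$ [4]. We therefore make no claim to the best gradient complexity for log-concave sampling. Our matrices are dense, and the sparse permutation matrices of [12] would need a different fourth-moment estimate in Proposition 6.3. The bound on the Hessian covers logistic regression, but not the log-Gaussian Cox model. We do not know whether Theorem 3.1 holds without item 3 of Assumptions 2.1, or without the factor $\sqrt{L/\lambda}$.

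## Appendix A. Estimates for the Reversible Dynamics

We verify item 1 of Assumptions 4.1 when $|H|_{\rm op}\le L$. These estimates are essentially known [2, 7, 25].

Let $q(x,\cdot)$ be the proposal density and $\bar\alpha(x)$ the total acceptance probability at $x$. For both samplers, if $|x-y|\le\rho$, Pinsker's inequality shows that the proposals at $x$ and $y$ differ by at most $1/20$ in total variation.

*Random walk Metropolis.* For an increment $z$ we have $U(x+z)-U(x)\le\nabla U(x)\cdot z+L|z|^2/2$. Given $|z|$, the linear term is nonpositive with probability at least $1/2$. Jensen's inequality then gives $\bar\alpha\ge\frac12e^{-Ld\Delta t}\ge1/(2e)$. If $\pi(x)\ge\pi(y)$, any proposed point is at least as likely to be accepted from $y$ as from $x$. So the overlap is at least $1/(2e)-1/20>1/10$.

*MALA.* It suffices to show that $\bar\alpha\ge3/4$ outside a set of measure $\delta$, since the overlap is then at least $1/2-1/20$.

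Let $X$ be the stationary reversible diffusion, and let $p$ be its transition density at time $\Delta t$. By Girsanov's theorem, the ratio $\ell=q/p$ satisfies

$$\ell(X_0,X_{\Delta t})=\mathbb E\big[e^{\mathcal M-\langle\mathcal M\rangle/2}\,\big|\,X_0,X_{\Delta t}\big],\qquad\mathcal M=\frac1{\sqrt2}\int_0^{\Delta t}\big(\nabla U(X_t)-\nabla U(X_0)\big)\cdot dW_t .$$

Subtracting the equation of the time-reversed process gives $X_t-X_0=(W_t-\widetilde W_t)/\sqrt2$, with $\widetilde W_t\sim\mathcal N(0,tI)$. Hence $\mathbb Ee^{u|X_t-X_0|^2}\le(1-4ut)^{-d/2}$ for $0\le4ut<1$.

Put $j=1/(3L\Delta t\sqrt d)\ge1$. Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\,\ell^{-j}\le\big(\mathbb Ee^{3j^2\langle\mathcal M\rangle}\big)^{1/2}\le(1-6j^2L^2\Delta t^2)^{-d/4}\le2 .$$

By reversibility, $\bar\alpha(x)=\int\min(\ell(x,y),\ell(y,x))\,p(x,y)\,dy$. Under the law of $(X_0,X_{\Delta t})$, this minimum is below $7/8$ with probability at most $4(7/8)^j$. By Markov's inequality, $\bar\alpha\ge(7/8)^2>3/4$ outside a set of measure $32(7/8)^j$. This measure is at most $\delta$ for the stated step sizes.

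## Appendix B. Analysis for Gaussian Distributions

By orthogonal invariance we may take $S=\operatorname{diag}(s_i)$.

Let $f\in L^2_0$ be a polynomial with $B_Jf=0$ for every matrix $J$ in use, and let $F$ solve the Poisson equation. Testing that equation against $f$ gives $\|f\|^2=\mathbb E_J\langle\nabla f,\nabla F\rangle$. Testing it against $F$ gives $\sigma^2(f)\ge\mathbb E_J\|\nabla F\|^2$. So, with or without resampling,

$$\sigma^2(f)\ge\|f\|^4/\|\nabla f\|^2.\tag{B.1}$$

*Proof of Proposition 5.1.* The first claim is (B.1) with $\operatorname{Var}_\pi U=d/2$ and $\|\nabla U\|^2=d\lambda$.

For the second, let $D=I+\nu S^{-1}$ and $G=(D-\beta J)^{-1}$. By sign symmetry, $\mathbb E_JG$ is diagonal. A direct computation then gives $Qx_i=q_ix_i$ with $q_i=(\nu/s_i)\,\mathbb E_JG_{ii}$.

Delete the $i$-th row and column to obtain $D'$ and $J'$, and put $G'=(D'-\beta J')^{-1}$. Let $\xi$ be the deleted column of $J$, without its zero entry. The Schur complement formula gives $G_{ii}=1/(D_{ii}+\beta^2\,\xi\cdot G'\xi)$. By Jensen's inequality,

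$$\mathbb E_JG_{ii}\ge\frac1{D_{ii}+\beta^2y/d},\qquad y=\mathbb E_J\operatorname{tr}G' .$$

The symmetric part of $G'$ is $G'^\top D'G'$. Hence $\operatorname{tr}G'\ge|G'|^2$ and $\operatorname{tr}(D'G')\ge0$. Gaussian integration by parts now gives

$$d\ge-\beta\,\mathbb E_J\operatorname{tr}(J'G')=\frac{\beta^2}d\,\mathbb E_J\big[(\operatorname{tr}G')^2-|G'|^2\big]\ge\frac{\beta^2}d(y^2-y).$$

So $y\le d/\beta+1$, and

$$\sigma^2_{\beta,\nu}(x_i)=\frac{q_i\|x_i\|^2}{\nu(1-q_i)}\ge\frac{\|x_i\|^2}{s_i(1+\beta+\beta^2/d)} .$$

Since $\sigma_0^2(x_i)=\|x_i\|^2/s_i$, this is the claim for $x_i$. General linear functions follow by orthogonality. ∎

*Proof of Proposition 5.2.* Use the index $1$ for the $3d/4$ slow coordinates and $2$ for the others. With probability at least $1-2e^{-cd}$, we have $|J|_{\rm op}\le4$ and the tall Gaussian block $J_{12}$ has least singular value at least $1/4$ [9].

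Let $\tilde J=S^{1/2}JS^{1/2}$. A unit vector $z_0$ in the slow subspace with $J_{21}z_0=0$ satisfies $|\tilde Jz_0|\le4m$. So $\tilde J$ has a unit eigenvector $z\in\mathbb C^d$ whose eigenvalue $i\vartheta$ satisfies $|\vartheta|\le4m$.

The vector $p=S^{1/2}z$ satisfies $J_{11}p_1+J_{12}p_2=i\vartheta p_1/m$. Hence $|p_2|\le32|p_1|$ and $|p|^2\le Cm$.

The function $|z^*S^{1/2}x|^2$ is conserved by the flow. Let $f$ be its centred version and put $E=\operatorname{Re}(zz^*)$. This matrix is positive semidefinite, with trace $1$ and rank at most $2$. Therefore

$$\|f\|^2=2\operatorname{tr}E^2\ge1,\qquad\|\nabla f\|^2=4\operatorname{tr}(SE^2)\le4|p|^2\le Cm .$$

The claim follows from (B.1). ∎
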